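\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\e}[1]{\prescript{\epsilon\!}{}{#1}}
\def\reals{\mathbb{R}}
\def\uball{\mathbb{B}}
\def\B{{\cal B}}
\def\tos{\rightrightarrows}
\def\dom{\mathop{\rm dom}\nolimits}
\def\cl{\mathop{\rm cl}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Conjugates and relaxations of convex integral functionals in $d$ steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conjugate of a convex integral functional on $\reals^d$-valued continuous functions is computed from the integrand, without semicontinuity or interiority assumptions on its domain, by applying a local integrability test $d$ times. Dually, $d$ sequential relaxations of the associated functional on measures give its weak$^*$ lower semicontinuous hull. The number $d$ is optimal in both statements.
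\end{abstract}

\section{Introduction}

Let $T$ be a compact Hausdorff space, $\mu$ a finite nonnegative regular Borel measure on $T$ and $d\ge1$; locally compact spaces are treated in Remark~\ref{rem:lc}. We write $C$ for the continuous functions $y:T\to\reals^d$ with the supremum norm and $M$ for its dual, the $\reals^d$-valued regular measures with the total variation norm. The pairing
\[
\langle w,\theta\rangle:=\int w\,d\theta
\]
and the supremum norm will be used for all bounded Borel functions $w$. Throughout, $h$ is a convex normal $\B(T)$-integrand on $\reals^d$ with values in $(-\infty,+\infty]$ such that, for some integrable $\bar x$ and $\alpha$ and for almost every $t$,
\begin{equation}\label{eq:lb}
h_t(v)\ge v\cdot\bar x_t-\alpha_t\quad\forall v\in\reals^d.
\end{equation}

Under suitable conditions, Rockafellar \cite{roc71} identified the conjugate of $I_h(y):=\int h_t(y_t)d\mu_t$ on $C$ with
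\[
J_{h^*}(\theta):=\int h^*(d\theta^a/d\mu)d\mu+\int\sigma_D(d\theta^s/d|\theta^s|)d|\theta^s|.
\]
Here $\theta=\theta^a+\theta^s$ is the Lebesgue decomposition, $D_t:=\cl\dom h_t$, and the support function $\sigma_{D_t}$ is the recession function of $h^*_t$. Let $C(D)$ be the set of continuous selections of $D$ and $\delta_{C(D)}$ its indicator. Perkki\"o \cite{per17} showed that $I_h+\delta_{C(D)}$ and $J_{h^*}$, when proper, are mutually conjugate exactly when $D$ is inner semicontinuous and $\dom I_h\cap C(D)$ is dense in $C(D)$. His proof lets $\epsilon$ tend to zero in the regularized integrands
\[
\e h_t(v):=\min_{|v'-v|\le\epsilon}h_t(v').
\]

This article asks what that regularization computes when the two conditions fail, and whether the true conjugate can be recovered from it. The answer is that it has to be repeated, and that $d$ repetitions are enough. At each $t$, keep those $v$ for which all the functions $\e h(v)$ are integrable near $t$. Impose the result as a pointwise constraint and apply the test again. After $d$ rounds, what is left is
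\begin{equation}\label{eq:bv}
\cl\{y_t\mid y\in C,\ I_h(y)<\infty\},
\end{equation}
provided $I_h$ is proper. This yields a formula for the conjugate, and the same procedure decides properness (Theorem~\ref{thm:main}). On $M$, each round corresponds to one sequential weak$^*$ relaxation, and the $d$th relaxation of $J_{h^*}$ is always lower semicontinuous (Theorem~\ref{thm:relax}). In particular, for metrizable $T$, the $d$-fold weak$^*$ sequential closure of a convex decomposable subset of $M$ is weak$^*$ closed. For arbitrary convex sets, and even for subspaces, no countable number of iterations suffices in general; see \cite{ost21} and the references there.

That the conjugate has an integral representation is known from Bouchitt\'e and Valadier \cite{bv88,bv89} and Ambrosio and Buttazzo \cite{ab88}. The representation in \cite{bv88} is built from the mapping \eqref{eq:bv}, so it presupposes knowledge of the continuous functions of finite cost. The local descriptions of \eqref{eq:bv} known to us require interiority or regularity assumptions; see \cite{roc71,ole74,bv88,bv89,per14}. For pointwise constraints without an integrand, our iteration is that of Brown \cite{bro89}, who proved its finite termination with the same number of steps. It is also a relative of the Glaeser refinement; see \cite{jlo21} for convex fibers. Those operations do not detect integrability. They leave constant mappings unchanged, whereas Example~\ref{ex:main} needs all $d$ steps although every mapping in it is constant. To our knowledge, finite termination under an integrability constraint and the results on sequential relaxation are new.

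Section~\ref{sec:der} defines the iteration and proves that it terminates. The main results are in Sections~\ref{sec:main} and~\ref{sec:relax}, and Section~\ref{sec:ex} shows that they are sharp.

\section{Derived mappings and continuous selections}\label{sec:der}

By a {\em constraint} we mean a measurable mapping $S:T\tos\reals^d$ with closed convex, possibly empty, values. We study the functionals
\[
F_S:=I_h+\delta_{C(S)}
\]
on $C$. The choices $S=\reals^d$ and $S=D$ give the two functionals of \cite{per17}. The closed ball with center $v$ and radius $r$ is $\uball_r(v)$. We use freely the measurable selection theorem and the measurability of intersections, level sets, infima, minimizers, sums and conjugates from \cite[Chapter~14]{rw98}.

\begin{definition}\label{def:der}
The {\em derived mapping} $S'$ of a constraint $S$ is defined as follows: $v\in S'_t$ if, for every $\epsilon>0$, there is an open $O\ni t$ such that
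\begin{equation}\label{eq:test}
S_s\cap\uball_\epsilon(v)\ne\emptyset\quad\forall s\in O
\qquad\text{and}\qquad
\int_O\Big(\inf_{S_s\cap\uball_\epsilon(v)}h_s\Big)d\mu_s<\infty.
\end{equation}
We set $S^{(0)}:=S$ and $S^{(k+1)}:=(S^{(k)})'$.
\end{definition}

When $h=0$, $S'$ is the usual inner limit $\liminf S$, and $S=\liminf S$ means that $S$ is {\em inner semicontinuous}. By \eqref{eq:lb}, neither $S'$ nor $\dom F_S$ changes if $h$ is replaced by its positive part $h^+$ or by
\begin{equation}\label{eq:norm}
(h_t(v)-v\cdot\bar x_t+\alpha_t)^+.
\end{equation}
For the rest of this section, we assume that $h\ge0$.

An {\em admissible selection of $S$ on $O$} is a bounded Borel function $w$ on $O$ such that $w_s\in S_s$ for every $s\in O$ and $\int_Oh(w)d\mu<\infty$. The set of admissible selections on $T$ is denoted by $L(S)$. If $w$ and $z$ are admissible, then so is every Borel function $p$ with $p_s$ on the segment $[w_s,z_s]$, because $h(p)\le h(w)+h(z)$.

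Choosing minimizers measurably, we see that \eqref{eq:test} holds if and only if $S\cap\uball_\epsilon(v)$ has an admissible selection on $O$. Thus $S'_t=\{v\mid\rho^S_t(v)=0\}$, where
\[
\rho^S_t(v):=\inf\{r>0\mid S\cap\uball_r(v)\text{ has an admissible selection near }t\}.
\]
Since $|w_s-w_t|\le2\|w-y\|+|y_s-y_t|$, we have
\begin{equation}\label{eq:rho}
\rho^S_t(w_t)\le2\|w-y\|\quad\forall t\in T,\ w\in L(S),\ y\in C.
\end{equation}

\begin{lemma}\label{lem:basic}
If $S$ and $\tilde S$ are constraints, then
\begin{enumerate}
\item $S'$ is a constraint contained in $S$,
\item $S'\subseteq\tilde S'$ on every open set on which $S\subseteq\tilde S$,
\item $F_{S'}=F_S$,
\item $L(S)\ne\emptyset$ provided $S'$ is nonempty-valued.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be the open set of points near which $S$ has an admissible selection. Outside $U$, $S'$ is empty. For $t\in U$, the function $\rho^S_t$ is finite, convex, $1$-Lipschitz and at least the distance to $S_t$. The sets $\{t\mid\rho^S_t(v)<r\}$ are open. Hence $\rho^S$ is a Carath\'eodory integrand on $U$, and its zero set is measurable by \cite[Proposition~14.33]{rw98}. This proves 1. Part 2 is clear from the definition, and 3 follows from 1 and \eqref{eq:rho} with $w=y$. For 4, cover $T$ by finitely many open sets carrying admissible selections, and glue the selections along a Borel partition.
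\end{proof}

The next lemma says that derivation commutes with transversal hyperplane sections.

\begin{lemma}\label{lem:slice}
Let $\ell$ be an affine function on $\reals^d$, $H:=\{\ell=0\}$ and $n\ge1$. Assume that $S^{(n-1)}$ has admissible selections $z^-$ and $z^+$ on an open set $O$ with
\[
\sup_O\ell(z^-)<0<\inf_O\ell(z^+).
\]
Then $(S\cap H)^{(k)}=S^{(k)}\cap H$ on $O$ for $k=0,\dots,n$, and $(S\cap H)^{(n-1)}$ has an admissible selection on $O$.
\end{lemma}

\begin{proof}
Let $k\le n-1$ and let $w$ be an admissible selection of $S^{(k)}$ on an open subset of $O$. Put $z=z^-$ where $\ell(w)\ge0$ and $z=z^+$ elsewhere. Then
\[
\pi w:=w+\frac{|\ell(w)|}{|\ell(w)|+|\ell(z)|}(z-w)
\]
is an admissible selection of $S^{(k)}\cap H$. If $v\in H$ and $|w-v|\le\epsilon\le1$, then $|\pi w-v|\le c\epsilon$, where $c$ depends only on $v$, $\ell$ and $z^\pm$. Therefore $S^{(k+1)}\cap H\subseteq(S^{(k)}\cap H)'$ on $O$. The opposite inclusion holds by Lemma~\ref{lem:basic}. The first claim now follows by induction on $k$, using part 2 of that lemma. For the second, take $\pi z^+$.
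\end{proof}

We denote by $P_r(a,b)$ the point of $[a,b]$ at distance $\min\{r,|b-a|\}$ from $a$. It depends continuously on $(a,b)$. The first part of the following theorem gives termination. The second part is a quantitative property of the last step, and it will be needed in both main theorems.

\begin{theorem}\label{thm:stop}
Let the values of a constraint $S$ lie in a fixed affine set of dimension $n\ge0$.
\begin{enumerate}
\item If $S^{(n)}$ has an admissible selection on an open set $O$, then $S^{(n+1)}=S^{(n)}$ on $O$.
\item If $n\ge1$, $a\in S^{(n-1)}_t$, $b\in S^{(n)}_t$ and $r>\rho_t^{S^{(n-1)}}(a)$, then $P_r(a,b)\in S^{(n)}_t$.
\end{enumerate}
\end{theorem}

\begin{proof}
When $n=0$, an admissible selection is constant, so 1 holds. Let $n\ge1$ and assume 1 in dimension $n-1$.

We first prove 2. We may assume that $|b-a|>r$, since otherwise $P_r(a,b)=b$. Let $p:=P_r(a,b)$ and
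\[
\ell(v):=\frac{b-a}{|b-a|}\cdot(v-p),\qquad H:=\{\ell=0\},
\]
so that $\ell(a)=-r$ and $\ell(b)>0$. On some open $O\ni t$, the mapping $S^{(n-1)}$ has an admissible selection $z^-$ with $\sup_O|z^--a|<r$, by the choice of $r$. Since $b\in S^{(n)}_t$, we may shrink $O$ so that it also has an admissible selection $z^+$ with $|z^+-b|\le\ell(b)/2$. Thus Lemma~\ref{lem:slice} applies. The values of $S\cap H$ lie in an affine set of dimension $n-1$, and $(S\cap H)^{(n-1)}$ has an admissible selection on $O$. By the induction hypothesis,
\[
p\in S^{(n-1)}_t\cap H=(S\cap H)^{(n-1)}_t=(S\cap H)^{(n)}_t\subseteq S^{(n)}_t.
\]

To prove 1, let $\bar w$ be an admissible selection of $S^{(n)}$ on $O$, and let $t\in O$, $v\in S^{(n)}_t$ and $\epsilon>0$. On an open neighborhood $O'\subseteq O$ of $t$, there is an admissible selection $w$ of $S^{(n-1)}$ with $|w-v|\le\epsilon$. Then $\rho^{S^{(n-1)}}_s(w_s)\le2\epsilon$ for all $s\in O'$. By 2, $P_{3\epsilon}(w,\bar w)$ is a selection of $S^{(n)}$ on $O'$. It is admissible and stays within $4\epsilon$ of $v$. Hence $v\in S^{(n+1)}_t$.
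\end{proof}

\begin{corollary}\label{cor:stop}
In the setting of Theorem~\ref{thm:stop}, $S^{(j)}=S^{(n+1)}$ for all $j>n$. Moreover, if $k\ge1$ and $\dim S^{(k)}_t>n-k$, then $S^{(j)}_t=S^{(k)}_t$ for all $j\ge k$.
\end{corollary}

\begin{proof}
Let $U$ be the open set of points near which $S^{(n)}$ has an admissible selection. On $U$, we have $S^{(n+1)}=S^{(n)}$ and hence $S^{(n+2)}=S^{(n+1)}$. Outside $U$, $S^{(n+1)}$ is empty. This proves the first claim, and the second one for $k>n$.

For $k\le n$, we use induction on $n$. Now $\dim S^{(k)}_t\ge1$. Through any relative interior point $v$ of $S^{(k)}_t$ there is a hyperplane $H$ with points of $S^{(k)}_t$ strictly on both sides. Lemma~\ref{lem:slice}, with $k$ in place of $n$, gives $(S\cap H)^{(k)}_t=S^{(k)}_t\cap H$, and the dimension of this set exceeds $n-1-k$. By induction, $v\in(S\cap H)^{(j)}_t\subseteq S^{(j)}_t$ for all $j$. It remains to take closures.
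\end{proof}

For $h=0$, part 1 of the theorem and the first claim of the corollary are due to Brown \cite{bro89}. The case $k=1$, $n=d$ of the second claim says that $S'_t$ is final as soon as it has interior points. This is why no iteration appears under interiority assumptions.

We now construct continuous selections of finite cost. The next lemma combines Lusin's theorem with a partition of unity, as in the proofs of \cite[Theorem~6]{roc71} and \cite[Theorem~1]{per17}. The theorem after it is obtained by successive approximation in the manner of Michael \cite{mic56}. In both, $\nu$ is an arbitrary finite nonnegative regular measure.

\begin{lemma}\label{lem:approx}
Given $w\in L(S')$, $y\in C$ and $\epsilon>0$, there are $\tilde w\in L(S)$ and $\tilde y\in C$ such that
\begin{align*}
\|\tilde w-\tilde y\|&\le\epsilon, & \|\tilde y-y\|&\le\|w-y\|+\epsilon,\\
\nu(\{\tilde w\ne w\})&\le\epsilon, & I_h(\tilde w)&\le I_h(w)+\epsilon.
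\end{align*}
\end{lemma}

\begin{proof}
Every $t$ has an open neighborhood $O_t$ on which $|y-y_t|\le\epsilon$ and on which $S$ has an admissible selection $z^t$ with $|z^t-w_t|\le\epsilon$. Choose $t_1,\dots,t_m$ so that the sets $O_{t_i}$ cover $T$. By Lusin's theorem for $\mu+\nu$ and absolute continuity of the integral, there is a compact $K$ such that $w|_K$ is continuous, $\nu(T\setminus K)\le\epsilon$, and the open sets $V_i:=O_{t_i}\setminus K$ satisfy
\[
\sum_{i=1}^m\int_{V_i}h(z^{t_i})d\mu\le\epsilon/2.
\]
Every $t\in K$ has an open neighborhood $O'_t\subseteq O_t$ with $|w-w_t|\le\epsilon$ on $O'_t\cap K$. Choose $t_{m+1},\dots,t_N\in K$ so that the corresponding sets $O'_{t_i}$ cover $K$. By outer regularity of $\mu$, there is an open $V\supseteq K$ such that the sets $V_i:=O'_{t_i}\cap V$, $i>m$, satisfy
\[
\sum_{i=m+1}^N\int_{V_i\setminus K}h(z^{t_i})d\mu\le\epsilon/2.
\]
Let $(\beta^i)$ be a continuous partition of unity subordinate to the cover $V_1,\dots,V_N$ of $T$, and define
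\[
\tilde y:=\sum_{i=1}^N\beta^iw_{t_i},\qquad
\tilde w:=\begin{cases}w&\text{on }K,\\ \sum_{i=1}^N\beta^iz^{t_i}&\text{on }T\setminus K.\end{cases}
\]
Only indices $i>m$ contribute on $K$, so $|\tilde w-\tilde y|\le\epsilon$ both on and off $K$. On $V_i$ we have $|w_{t_i}-y|\le\|w-y\|+\epsilon$, which gives the bound on $\tilde y-y$. By convexity, $\tilde w$ is a selection of $S$ and
\[
I_h(\tilde w)\le\int_Kh(w)d\mu+\sum_{i=1}^N\int_{V_i\setminus K}h(z^{t_i})d\mu\le I_h(w)+\epsilon.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sel}
Assume that $S'=S$. Given $w\in L(S)$ and $\epsilon>0$, there is $y\in C(S)$ with
\[
\|y\|\le\|w\|+2\epsilon,\qquad\nu(\{y\ne w\})\le\epsilon,\qquad I_h(y)\le I_h(w)+\epsilon.
\]
\end{theorem}

\begin{proof}
Start from $(w^0,y^0):=(w,0)$, and obtain $(w^k,y^k)$ from $(w^{k-1},y^{k-1})$ by Lemma~\ref{lem:approx} with $\epsilon_k:=2^{-k}\epsilon$. Then $\|y^1\|\le\|w\|+\epsilon_1$ and $\|y^{k+1}-y^k\|\le\epsilon_k+\epsilon_{k+1}$ for $k\ge1$. Thus $y^k$ and $w^k$ converge uniformly to some $y\in C$ with $\|y\|\le\|w\|+2\epsilon$. The values of $S$ are closed, so $y\in C(S)$. The set $\{y\ne w\}$ is covered by the sets $\{w^k\ne w^{k-1}\}$, which gives the second bound. The third follows from Fatou's lemma and the lower semicontinuity of $h_t$.
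\end{proof}

\section{Conjugates of integral functionals}\label{sec:main}

This section computes the conjugate of $F_S$. For a constraint $S$ with $L(S)\ne\emptyset$, we define on $M$
\[
J_S(\theta):=\int(h+\delta_S)^*(d\theta^a/d\mu)d\mu+\int\sigma_S(d\theta^s/d|\theta^s|)d|\theta^s|.
\]
Thus $J_D=J_{h^*}$, while $J_{\reals^d}$ is $I_{h^*}$ on $L^1$, extended by $+\infty$ to $M$.

The statements in this section and the next assume only \eqref{eq:lb}. Passing to \eqref{eq:norm} adds $\int\alpha d\mu-\langle\cdot,\bar x\mu\rangle$ to $I_h$ and turns $J_S$ into $J_S(\cdot+\bar x\mu)-\int\alpha d\mu$. In the proofs we therefore continue to assume that $h\ge0$.

The following notation treats both parts of a fixed $\theta\in M$ at once. Let $\nu:=\mu+|\theta^s|$ and $x:=d\theta/d\nu$. Let $\hat h_t:=0$ on a $\mu$-null Borel set carrying $\theta^s$, and $\hat h_t:=h_t$ elsewhere. The function
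\[
\phi_t(v):=v\cdot x_t-\hat h_t(v)
\]
is upper semicontinuous in $v$ and at most $|v||x_t|$, and
\begin{equation}\label{eq:phi}
\langle w,\theta\rangle-I_h(w)=\int\phi(w)d\nu,\qquad J_S(\theta)=\int\Big(\sup_{S_t}\phi_t\Big)d\nu_t.
\end{equation}
We will use the {\em interchange rule} \cite[Theorem~14.60]{rw98}: for a normal integrand $f$, the infimum of $\int f(w)d\nu$ over the bounded, or over the integrable, functions $w$ is $\int\inf f_t\,d\nu_t$, unless it is $+\infty$.

The next lemma adapts \cite[Lemma~3]{per17} and the regularization $\e h$ to a general constraint. For $\epsilon\ge0$ and $y\in C$, let
\[
F^\epsilon_S(y):=\inf\{I_h(w)\mid w\in L(S),\ \|w-y\|\le\epsilon\},
\]
so that $F^0_S=F_S$.

\begin{lemma}\label{lem:J}
If $L(S)\ne\emptyset$, then
\begin{equation}\label{eq:J}
J_S(\theta)=\sup_{w\in L(S)}\{\langle w,\theta\rangle-I_h(w)\}
\end{equation}
and $(J_S+\epsilon\|\cdot\|)^*=F^\epsilon_S$ for every $\epsilon\ge0$.
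\end{lemma}

\begin{proof}
Formula \eqref{eq:J} follows from \eqref{eq:phi} and the interchange rule, since an element of $L(S)$ can be used to correct a selection on a null set. It implies that $J_S(0)$ is finite and nonpositive and that $(J_S+\epsilon\|\cdot\|)^*\le F^\epsilon_S$.

Assume that $c:=(J_S+\epsilon\|\cdot\|)^*(y)<\infty$, and let $f:=h+\delta_S$. For almost every $t$, the function $v\mapsto\min_{\uball_\epsilon(v)}f_t$ is proper, lower semicontinuous (lsc) and convex, with conjugate $f^*_t+\epsilon|\cdot|$. Testing with absolutely continuous measures and using the interchange rule, we get
\[
\int\Big(\min_{\uball_\epsilon(y_t)}f_t\Big)d\mu_t\le c.
\]
In particular, $S_t$ meets $\uball_\epsilon(y_t)$ if $\mu(\{t\})>0$. If $\mu(\{t\})=0$, we test with $u\Delta_t$, where $u\in\reals^d$ and $\Delta_t$ is the Dirac measure. This gives $u\cdot y_t-\sigma_{S_t}(u)-\epsilon|u|\le c$ for all $u$, so again $S_t$ meets $\uball_\epsilon(y_t)$. A measurable minimizer of $h_t$ over $S_t\cap\uball_\epsilon(y_t)$ now shows that $F^\epsilon_S(y)\le c$.
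\end{proof}

We come to the first main result. As usual, $\partial$ denotes the subdifferential and $N_A(v)$ the normal cone of $A$ at $v$.

\begin{theorem}\label{thm:main}
For every constraint $S$, the following are equivalent:
\begin{enumerate}
\item $I_h+\delta_{C(S)}$ is proper,
\item $S^{(d)}$ is nonempty-valued and $\int\big(\inf_{S^{(d)}_t}h_t^+\big)d\mu_t<\infty$,
\item $S^{(d+1)}$ is nonempty-valued.
\end{enumerate}
When they hold, $S^{(d)}_t=\cl\{y_t\mid y\in C(S),\ I_h(y)<\infty\}$ for every $t$, and
\[
(I_h+\delta_{C(S)})^*=J_{S^{(d)}}.
\]
Moreover, for $y\in\dom F_S$, we have $\theta\in\partial F_S(y)$ if and only if
\begin{align*}
d\theta^a/d\mu&\in\partial(h+\delta_{S^{(d)}})(y)\quad\mu\text{-a.e.},\\
d\theta^s/d|\theta^s|&\in N_{S^{(d)}}(y)\quad|\theta^s|\text{-a.e.}
\end{align*}
\end{theorem}

\begin{proof}
The three conditions do not change when $h$ is replaced by $h^+$, so here too we may take $h\ge0$. By Lemma~\ref{lem:basic}, $\dom F_S\subseteq L(S^{(d)})$, so 1 implies 2.

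Assume 2. There is a Borel selection $z$ of $S^{(d)}$, possibly unbounded, with $I_h(z)<\infty$. By Lemma~\ref{lem:basic}, there is also $w\in L(S^{(d-1)})$. Let $r>2\|w\|$. By \eqref{eq:rho} and part 2 of Theorem~\ref{thm:stop}, $P_r(w,z)$ is a selection of $S^{(d)}$. It is bounded and its cost is at most $I_h(w)+I_h(z)$. Part 1 of Theorem~\ref{thm:stop} now gives $S^{(d+1)}=S^{(d)}$, so 3 holds.

Assume 3. Then $L(S^{(d)})\ne\emptyset$ by Lemma~\ref{lem:basic}, and $S^{(d+1)}=S^{(d)}$ by Theorem~\ref{thm:stop}. Thus Theorem~\ref{thm:sel} applies to $S^{(d)}$ and gives 1.

Let $v\in S^{(d)}_t=S^{(d+1)}_t$ and $0<\epsilon<1$. Gluing a local admissible selection to a global one, we find $w\in L(S^{(d)})$ with $|w_t-v|\le\epsilon$. Theorem~\ref{thm:sel}, applied with the measure $\Delta_t$, gives $y\in\dom F_S$ with $y_t=w_t$. This proves the formula for $S^{(d)}_t$.

By \eqref{eq:J}, $F_S^*\le J_{S^{(d)}}$. Conversely, given $w\in L(S^{(d)})$ and $\epsilon>0$, Theorem~\ref{thm:sel} with the measure $|\theta|$ gives $y\in\dom F_S$ such that
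\[
\langle y,\theta\rangle-I_h(y)\ge\langle w,\theta\rangle-I_h(w)-\epsilon(1+2\|w\|+2\epsilon).
\]
Hence $F^*_S=J_{S^{(d)}}$. By \eqref{eq:phi}, $\theta\in\partial F_S(y)$ then means that $y_t$ maximizes $\phi_t$ over $S^{(d)}_t$ for $\nu$-almost every $t$, which is the last claim.
\end{proof}

The theorem turns the conditions of \cite{per17} for Rockafellar's formula into conditions that do not refer to continuous functions. Let $E^k$ be the $k$th derived mapping of the constant constraint $\reals^d$. In particular,
\[
E^1_t=\{v\mid\e h(v)\text{ is integrable near }t\text{ for each }\epsilon>0\}.
\]

\begin{corollary}\label{cor:roc}
Assume that $D$ is nonempty-valued.
\begin{enumerate}
\item $I_h+\delta_{C(D)}$ is proper with conjugate $J_{h^*}$ if and only if $D$ is inner semicontinuous and $D\subseteq E^1$.
\item $I_h$ is proper with conjugate $J_{h^*}$ if and only if $D=E^d$.
\end{enumerate}
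\end{corollary}

\begin{proof}
We show that $F_S$ is proper with conjugate $J_{h^*}$ if and only if $S^{(d)}=D$. If $S^{(d)}=D$, then $L(S^{(d-1)})\ne\emptyset$ by Lemma~\ref{lem:basic}, so $\inf_{D_t}h_t=\inf h_t$ is integrable and Theorem~\ref{thm:main} applies. Conversely, let $F_S$ be proper and $F^*_S=J_{h^*}$. As $\lambda\to\infty$,
\[
\frac{F^*_S(\lambda u\Delta_t)}{\lambda}\to\sup_{y\in\dom F_S}u\cdot y_t=\sigma_{S^{(d)}_t}(u),\qquad
\frac{J_{h^*}(\lambda u\Delta_t)}{\lambda}\to\sigma_{D_t}(u),
\]
whether or not $t$ is an atom of $\mu$. Thus $S^{(d)}=D$.

Taking $S=\reals^d$ gives 2. Taking $S=D$ gives 1, since $D^{(d)}=D$ is equivalent to $D'=D$, and $D'=E^1\cap\liminf D$.
\end{proof}

\begin{remark}\label{rem:ess}
Let $h=\delta_D$, so that $\dom I_h$ consists of the continuous functions that select $D$ almost everywhere. Then $E^1$ is the essential inner limit of $D$, and $E^1\subseteq D$ is the outer $\mu$-regularity of \cite{per14}. This inclusion always holds almost everywhere. Indeed, for a closed rational ball $B$, let $U_B$ be the union of the open sets on which $D$ meets $B$ almost everywhere. By inner regularity of $\mu$, $D$ meets $B$ on $U_B$ outside a null set. Off the union of these null sets, $E^1_t\subseteq D_t$.

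It follows that $E^{k+1}=\liminf E^k$ for $k\ge1$. If $\dom I_h\ne\emptyset$, then, by Theorem~\ref{thm:main}, all its elements select $D$ everywhere exactly when $E^d\subseteq D$. Sufficient conditions for this property are the subject of \cite[Section~4]{per17}.
\end{remark}

\section{Sequential relaxation on the space of measures}\label{sec:relax}

We now identify the operation on $M$ that corresponds to derivation. The {\em sequential relaxation} of a function $g$ on $M$ is
\[
Rg(\theta):=\inf\{\liminf g(\theta^i)\mid(\theta^i)\text{ is a bounded net converging weak$^*$ to }\theta\}.
\]
When $T$ is metrizable, the same value is obtained with weak$^*$ convergent sequences, so this is the usual relaxation of the calculus of variations. Without coercivity, $Rg$ need not be lsc, even along sequences. We denote the iterates of $R$ by $R^k$.

If $F_S$ is proper, then $J_S$ has a weak$^*$ continuous affine minorant, by \eqref{eq:J}. Lemma~\ref{lem:J} and Lemma~\ref{lem:R} in the appendix then give
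\begin{equation}\label{eq:R}
RJ_S=\inf_{\epsilon>0}(F^\epsilon_S)^*.
\end{equation}
Thus the conjugates of the regularized functionals of \cite{per17} decrease to $RJ_{h^*}$. The weak$^*$ lsc hull of $J_S$, on the other hand, is $J_S^{**}=F^*_S$. The second main result relates the two.

\begin{theorem}\label{thm:relax}
Assume that $I_h+\delta_{C(S)}$ is proper. For every $k\ge0$, the lsc hull of $R^kJ_S$ in the norm topology is $J_{S^{(k)}}$. Moreover,
\[
R^dJ_S=J_{S^{(d)}}=(I_h+\delta_{C(S)})^*,
\]
so $R^dJ_S$ is the weak$^*$ lsc hull of $J_S$.
\end{theorem}

\begin{proof}
Fix $\bar y\in\dom F_S$ and $\theta\in M$, and recall the notation in \eqref{eq:phi}.

We first show that $RJ_S\ge J_{S'}$. Let $w\in L(S')$ and $0<\eta\le\epsilon$. Lemma~\ref{lem:approx}, applied with $y=0$, the measure $|\theta|$ and the tolerance $\eta$, gives $\tilde w$ and $\tilde y$ with
\begin{align*}
(F^\epsilon_S)^*(\theta)&\ge\langle\tilde y,\theta\rangle-I_h(\tilde w)\\
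&\ge\langle w,\theta\rangle-I_h(w)-\eta(\|\theta\|+2\|w\|+2\eta+1).
\end{align*}
Letting $\eta\to0$, we get the inequality from \eqref{eq:J} and \eqref{eq:R}. By \eqref{eq:J}, $J_{S'}$ is norm-lsc, so it also minorizes the norm-lsc hull of $RJ_S$.

To see that it equals this hull, assume that $J_{S'}(\theta)<\infty$ and fix an integer $m>\|\bar y\|$. Let $G_j$ be the sum of $F^{1/j}_S$ and the indicator of $\{y\mid\|y\|\le m\}$. The number $G^*_j(\theta)$ is finite, so there are $y^j\in C$ and $w^j\in L(S)$ with $\|y^j\|\le m$, $\|w^j-y^j\|\le1/j$ and
\[
G^*_j(\theta)\le\int\phi(w^j)d\nu+(1+\|\theta\|)/j.
\]
By \eqref{eq:rho} and continuity of $\rho^S_t$, every cluster point of the bounded sequence $(w^j_t)$ lies in $S'_t$. Hence $\limsup_j\phi_t(w^j_t)\le\sup_{S'_t}\phi_t$. Since $\phi(w^j)\le(m+1)|x|$, Fatou's lemma gives a $j$ with $G^*_j(\theta)\le J_{S'}(\theta)+1/m$.

The indicator in $G_j$ is continuous at $\bar y\in\dom F^{1/j}_S$. By the sum rule for conjugates \cite[Theorem~20]{roc74},
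\[
G^*_j(\theta)=\min_{\theta'\in M}\{(F^{1/j}_S)^*(\theta')+m\|\theta-\theta'\|\}.
\]
By \eqref{eq:R}, a minimizer $\theta^m$ satisfies
\[
RJ_S(\theta^m)+m\|\theta-\theta^m\|\le J_{S'}(\theta)+1/m.
\]
We also have $RJ_S(\theta^m)\ge\langle\bar y,\theta\rangle-I_h(\bar y)-\|\bar y\|\|\theta-\theta^m\|$. Thus, as $m\to\infty$, $\theta^m\to\theta$ in norm and $\limsup RJ_S(\theta^m)\le J_{S'}(\theta)$.

We have shown that the norm-lsc hull of $RJ_S$ is $J_{S'}$. The same applies to each $S^{(k)}$, because $F_{S^{(k)}}=F_S$. By Lemma~\ref{lem:R}, $Rg$ depends only on the norm-lsc hull of $g$. Induction now gives the first claim, together with
\[
R^{k+1}J_S=RJ_{S^{(k)}}\ge J_{S^{(k+1)}}.
\]

It remains to prove that $RJ_{S^{(d-1)}}(\theta)\le J_{S^{(d)}}(\theta)$. Here no bound on the approximating functions is available, and part 2 of Theorem~\ref{thm:stop} takes its place. We may assume that $\psi_t:=\sup_{S^{(d)}_t}\phi_t$ is $\nu$-integrable. Let $c<RJ_{S^{(d-1)}}(\theta)$. By \eqref{eq:R}, there are $y^j\in C$ and $w^j\in L(S^{(d-1)})$ with $\|w^j-y^j\|\le1/j$ and
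\[
c\le\int\phi(w^j)d\nu+\|\theta\|/j.
\]
By \eqref{eq:rho} and Theorem~\ref{thm:stop}, $p^j:=P_{3/j}(w^j,\bar y)$ is a selection of $S^{(d)}$. Write $p^j=(1-\lambda^j)w^j+\lambda^j\bar y$ with $0\le\lambda^j\le1$. Consider a point $t$ at which $\hat h_t(\bar y_t)$ and $\psi_t$ are finite, as is the case $\nu$-almost everywhere. Convexity and nonnegativity give $\hat h_t(p^j_t)\le\hat h_t(w^j_t)+\lambda^j_t\hat h_t(\bar y_t)$, so
\begin{equation}\label{eq:dom}
\phi_t(w^j_t)\le\psi_t+3|x_t|/j+\lambda^j_t\hat h_t(\bar y_t).
\end{equation}
In particular, the functions $\phi(w^j)$ have a common integrable majorant.

Since $\lambda^j_t|w^j_t-\bar y_t|\le3/j$, every subsequence has a further subsequence along which either $\lambda^j_t\to0$ or $w^j_t\to\bar y_t$. Using \eqref{eq:dom} in the first case, and upper semicontinuity of $\phi_t$ at $\bar y_t\in S^{(d)}_t$ in the second, we get $\limsup_j\phi_t(w^j_t)\le\psi_t$. By Fatou's lemma, $c\le\int\psi d\nu=J_{S^{(d)}}(\theta)$. The equality $J_{S^{(d)}}=F_S^*$ is part of Theorem~\ref{thm:main}.
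\end{proof}

The theorem has a consequence in which no integrand or reference measure appears. A set $A\subseteq M$ is {\em decomposable} if $1_B\theta+1_{T\setminus B}\theta'\in A$ whenever $\theta,\theta'\in A$ and $B$ is a Borel set. We use the theorem of Hiai and Umegaki \cite[Theorem~3.1 and Corollary~1.6]{hu77} that every nonempty closed convex decomposable subset of $L^1(\mu;\reals^d)$ is the set of integrable almost everywhere selections of a measurable closed convex-valued mapping.

\begin{corollary}\label{cor:sets}
Let $T$ be metrizable and let $A\subseteq M$ be convex and decomposable. Then the $d$-fold weak$^*$ sequential closure of $A$ is weak$^*$ closed.
\end{corollary}

\begin{proof}
We may assume that $A$ is nonempty and, after a translation, that $0\in A$. The closed balls of $M$ are weak$^*$ compact and metrizable, so there is a countable subset of $A$ that contains a weak$^*$ dense subset of $\{\theta\in A\mid\|\theta\|\le n\}$ for each $n$. Choose a finite $\mu$ with respect to which all its elements are absolutely continuous. Then $A_\mu:=\{\theta\in A\mid\theta\ll\mu\}$ has the same sequential closure as $A$.

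The norm closure of $A_\mu$ is a closed convex decomposable subset of $L^1$. Hence it is the set of selections of a constraint $K$, and we may assume that $0\in K_t$ for all $t$. For $h:=\sigma_K\ge0$, its indicator is $J_{\reals^d}$, and $I_h(0)=0$. By Lemma~\ref{lem:R}, $R\delta_A=RJ_{\reals^d}$, so $R^d\delta_A$ is weak$^*$ lsc by Theorem~\ref{thm:relax}. This function is the indicator of the $d$-fold sequential closure of $A$.
\end{proof}

\begin{remark}\label{rem:lc}
In \cite{per17}, $T$ is $\sigma$-compact and locally compact, $\mu$ is regular, and the elements of $C$ vanish at infinity. This setting reduces to ours. Replace $(\mu,h)$ by $(\beta\mu,h/\beta)$ with an integrable $\beta>0$, which changes neither $I_h$ nor $J_S$. Then add a point at infinity of measure zero, with $h_\infty=0$ and $S_\infty=\{0\}$.

Derivation is local, so the mappings $S^{(k)}$ are unchanged on $T$. If $F_S$ is proper, then $S^{(k)}_\infty=\{0\}$, and the functionals $J_{S^{(k)}}$ ignore the mass at infinity. A bounded convergent net of measures on $T$ converges on the compactification to any prescribed extension of its limit once its masses at infinity are suitably chosen. Hence the formulas in Theorems~\ref{thm:main} and~\ref{thm:relax} hold as stated whenever $F_S$ is proper. The test for properness has to include the added point.
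\end{remark}

\section{The number of steps in the main results}\label{sec:ex}

The first example shows that $d$ cannot be lowered in Theorem~\ref{thm:main}, Theorem~\ref{thm:relax} or Corollary~\ref{cor:sets}, even for a finite integrand on an interval.

\begin{example}\label{ex:main}
Let $T=[0,1]$ with the Lebesgue measure, and let $a\ge1$ be a finite Borel function that is not integrable on any nondegenerate interval. One may take $a_t=1+\sum_n4^{-n}|t-q_n|^{-1}$, where $(q_n)$ enumerates the rationals, and put $a_t=1$ on the null set where the series diverges. Define
\[
h_t(v):=|v_1a_t+v_2a_t^2+\dots+v_da_t^d|
\]
and $V_n:=\{v\in\reals^d\mid v_i=0\ \forall i>n\}$. We claim that the derived mapping of the constant constraint $V_n$ is $V_{n-1}$ for $n=1,\dots,d$.

Let $v\in V_n$ with $v_n\ne0$. There is $N$ such that $h_t\ge|v_n|a_t/4$ on $V_n\cap\uball_{|v_n|/2}(v)$ whenever $a_t>N$. Thus \eqref{eq:test} fails on every nonempty open set. Now let $v\in V_{n-1}$ and $N\ge1$. Put $w_t=v$ where $a_t\le N$. Elsewhere, let $w_t$ be $v$ with its $n$th coordinate changed to $-\sum_{i<n}v_ia_t^{i-n}$, so that $h_t(w_t)=0$. Then $w\in L(V_n)$ and $\|w-v\|\le\sum_i|v_i|/N$. As $N$ is arbitrary, the claim follows.

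Therefore $E^k=V_{d-k}$ for $k\le d$. Here $D=\reals^d$, and $J_{h^*}$ is the indicator of the convex decomposable set
\[
A=\{\xi\,(a,a^2,\dots,a^d)\mu\mid|\xi|\le1,\ \xi a^d\in L^1\}.
\]
By Theorem~\ref{thm:relax}, $R^dJ_{h^*}=I_h^*=0$, whereas $R^{d-1}J_{h^*}\ge J_{V_1}$ is infinite at $(1,0,\dots,0)\Delta_0$. So the $d$-fold sequential closure of $A$ is $M$, and the $(d-1)$-fold one is not.

For the integrand $|a_t+v_1a_t^2+\dots+v_da_t^{d+1}|$, the same computation gives $E^d=\{0\}$ and $E^{d+1}=\emptyset$. Hence $d+1$ cannot be replaced by $d$ in condition 3 of Theorem~\ref{thm:main}.
\end{example}

All $d$ steps may be needed even when Rockafellar's formula is valid. The next example is purely topological, of the kind used for derived mappings in \cite{bro89}.

\begin{example}\label{ex:top}
We construct, by induction on $d$, a countable compact metrizable space $T_d$ whose isolated points $t_1,t_2,\dots$ are dense, and a bounded sequence $(b_j)$ in $\reals^d$. They determine mappings $\Gamma^k$ by
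\[
\Gamma^0_t:=\begin{cases}b_j^\perp&\text{if }t=t_j,\\ \reals^d&\text{otherwise},\end{cases}\qquad\Gamma^{k+1}:=\liminf\Gamma^k,
\]
and we require that $\Gamma^{d-1}\ne\Gamma^d$. For $d=1$, take $T_1=\mathbb N\cup\{\infty\}$ and $b_j=1$. Given $T_d$, let
\[
T_{d+1}:=(T_d\times\{0\})\cup\{(t_j,1/n)\mid n\ge j\}.
\]
Attach the vector $(1,(-1)^nb_j/j)$ to the isolated point $(t_j,1/n)$, and denote the resulting mappings by $\tilde\Gamma^k$.

The hyperplanes at isolated points near $(t_j,0)$ alternate between two values whose intersection is $\{0\}\times b_j^\perp$. If $t$ is not isolated in $T_d$, the hyperplanes near $(t,0)$ converge to $\{0\}\times\reals^d$. Thus $\tilde\Gamma^1_{(t,0)}=\{0\}\times\Gamma^0_t$. Values at isolated points never change, so $\tilde\Gamma^{k+1}_{(t,0)}=\{0\}\times\Gamma^k_t$ for all $k$. This completes the induction.

On $T_d$, let $\mu:=\sum_j2^{-j}\Delta_{t_j}$ and $h:=\delta_{\Gamma^d}$. Then $E^k=\Gamma^k$ for $k\ge1$, so $D=E^d\ne E^{d-1}$. By Corollary~\ref{cor:roc}, $I_h^*=J_{h^*}$, although $D$ is not outer $\mu$-regular when $d\ge2$. Furthermore, $J_{\reals^d}$ is the indicator of a decomposable linear subspace. Since $E^{d-1}$ and $E^d$ differ at a point that is not an atom, $J_{E^{d-1}}\ne J_{E^d}$. By Theorem~\ref{thm:relax}, Corollary~\ref{cor:sets} is therefore sharp for subspaces as well.
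\end{example}

\begin{remark}
In separable Hilbert spaces, no countable ordinal bounds the length of the iteration. Define derivation by admissible selections and take intersections at limit ordinals. Given a countable ordinal $\gamma$, choose strictly decreasing exponents $(r_\beta)_{\beta<\gamma}$ in $[1,2]$ and a strictly positive $c\in\ell^2(\gamma)$. With $a$ as in Example~\ref{ex:main}, let $h_t(v):=|\sum_{\beta<\gamma}c_\beta v_\beta a_t^{r_\beta}|$ on $\ell^2(\gamma)$. On bounded sets, the terms after the $\beta$th sum to $O(a_t^{r_{\beta+1}})$. The computation in that example thus gives $E^\beta=\{v\mid v_{\beta'}=0\ \forall\beta'<\beta\}$ for all $\beta\le\gamma$.
\end{remark}

\section{Appendix}

The appendix of \cite{per17} tests lower semicontinuity of a convex function on a dual space by adding small coercive terms. The lemma below computes the limit of this procedure. Conjugates refer to the pairing of $C$ and $M$.

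\begin{lemma}\label{lem:R}
Let $g$ be a proper convex function on $M$ with a weak$^*$ continuous affine minorant. Then
\[
Rg=\inf_{\epsilon>0}(g+\epsilon\|\cdot\|)^{**}.
\]
In particular, $Rg$ is proper and convex, has the same minorant, and does not change if $g$ is replaced by its norm-lsc hull.
\end{lemma}

\begin{proof}
By the biconjugate theorem, $g_\epsilon:=(g+\epsilon\|\cdot\|)^{**}$ is the weak$^*$ lsc hull of $g+\epsilon\|\cdot\|$. If $\theta^i\to\theta$ and $\|\theta^i\|\le r$, then $g_\epsilon(\theta)\le\liminf g(\theta^i)+\epsilon r$. Hence $\inf_\epsilon g_\epsilon\le Rg$.

If $g_\epsilon(\theta)<c$, there is a net $\theta^i\to\theta$ with $g(\theta^i)+\epsilon\|\theta^i\|\le c$. The affine minorant converges along the net, so $g(\theta^i)$ is eventually bounded from below. A tail of the net is therefore bounded, and $Rg(\theta)\le c$.

The functions $g_\epsilon$ are convex, dominate the minorant and decrease as $\epsilon\searrow0$, while $Rg\le g$. Finally, $(g+\epsilon\|\cdot\|)^*(y)\le c$ means that $g\ge\langle y,\cdot\rangle-\epsilon\|\cdot\|-c$. The right side is norm continuous, so this inequality holds for $g$ exactly when it holds for the norm-lsc hull of $g$.
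\end{proof}

\end{document}
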